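# Topological Rationalizability: The Homology of Exchange Equilibria over an Interval of Endowments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The homology of the set of equilibrium price–endowment pairs over an interval of endowments can be estimated from noisy data. This paper determines which answers are consistent with the theory. Consider smooth exchange economies with $L+1\ge2$ goods and $m\ge2$ consumers, and intervals satisfying a generic transversality condition. A sequence of finitely generated abelian groups occurs if and only if it is nonzero in degree $0$, free in degrees $0$, $L+m-2$ and $L+m-1$, and zero from degree $L+m$ on. The restrictions in positive degrees recede as consumers are added, but the cohomology ring obeys one that does not: for every $m$, each mod 2 class of degree at least $2L$ has square zero. Real projective $k$-space is therefore never the homotopy type of such a set when $k\ge4L$, while two consumers can produce it when $2k\le L+1$.

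## 1 Introduction

Prices alone cannot refute competitive equilibrium, but prices together with individual endowments can (Brown and Matzkin, 1996). Shannon (2024) proposes a way to use such data when they are noisy. The object of interest is the set $M$ of equilibrium price–endowment pairs with endowments in a given interval. If $M$ has positive reach, its homology can be estimated consistently, even under noise that may prevent estimation of $M$ itself.

To turn this estimate into a test, one must know which homology groups an exchange economy can generate. Shannon computes them when equilibrium is unique throughout the interval, and when every economy in the interval is regular. In both cases $M$ is a finite union of disjoint contractible pieces. Suppose the data show a loop, a cavity, or torsion. Has the theory been rejected?

This paper gives an exact answer for smooth economies with $L+1\ge2$ goods and $m\ge2$ consumers, under a transversality condition that almost every interval satisfies. Although $M$ has dimension $m(L+1)$, its homology vanishes from degree $L+m$ on and is free in the two preceding degrees. Apart from finite generation and nonemptiness, there is no other restriction (Theorem 2). Necessity follows quickly from budget constraints. The work is in the converse, which constructs preferences and an interval for every admissible sequence of groups, with control over all equilibria.

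It follows that, with enough consumers, homology groups cannot reject the theory. This resembles the Sonnenschein–Mantel–Debreu theorem, and suggests that with enough consumers $M$ could have any shape. The second main result shows that it cannot. The Steenrod squares $Sq^j$ vanish on $M$ for all $j\ge2L$, however many consumers there are (Theorem 3). In contrast, two consumers can generate any finite homotopy type if there are enough goods (Theorem 4). Goods and consumers thus enter symmetrically in the homology groups, but not in the cohomology ring.

Both results come from one observation. At fixed prices, aggregate excess demand is a sum of functions of separate variables, one for each consumer. Sets defined by such sums are flexible enough to carry any admissible homology. However, their Steenrod operations are limited by the number of variables the summands share.

Several earlier results describe the topology of equilibria. Balasko (1975) shows that the whole equilibrium manifold is a Euclidean space, fibered by affine sets on which prices and wealths are constant. We use these fibers throughout. Mas-Colell (1977), building on Debreu (1974), shows that any nonempty compact set of prices is the equilibrium set of some economy. At a single endowment profile this gives subsets of $\mathbf R^L$, whereas the homology realized here extends to degree $L+m-1$. Loi and Matta (2026) construct, with at least three goods, a loop of endowments along which two equilibria are exchanged. Chiappori, Ekeland, Kübler, and Polemarchakis (2004) derive local differential restrictions on equilibrium prices as functions of endowments. For games, Datta (2003) and Balkenborg and Vermeulen (2019) prove universality theorems in which the size of the game is allowed to grow. I know of no earlier characterization of the homology of $M$ for given $L$ and $m$, and of no earlier restriction on its cohomology ring that is uniform in $m$.

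Section 2 sets out the model. Section 3 extends positive reach to almost all intervals and explains why the extension is needed. Section 4 contains the main results, and Section 5 applies them to noisy data. The longer proofs are in the appendix.

## 2 Preliminaries

Goods are indexed $0,\dots,L$ and consumers $1,\dots,m$, with $L\ge1$ and $m\ge2$. Good $0$ is the numeraire. For $p\in\mathbf R^L_{++}$, write $p_0:=1$ and $\bar p:=(1,p)$.

An economy is *smooth* if each utility $U_i:\mathbf R^{L+1}_{++}\to\mathbf R$ is $C^\infty$, $DU_i\gg0$, $D^2U_i$ is negative definite on $\ker DU_i$, and the upper contour sets of $U_i$ are closed in $\mathbf R^{L+1}$. Let $f_i(p,w)\in\mathbf R^L$ be the demand for goods $1,\dots,L$ at wealth $w$, and let $\hat\omega_i$ be the endowment of those goods. Set
$$z_i(p,\omega_i):=f_i(p,\bar p\cdot\omega_i)-\hat\omega_i,\qquad Z:=\sum_i z_i,\qquad E:=Z^{-1}(0).$$
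It is standard that $Z$ is $C^\infty$, that $0$ is a regular value, and that the projection from $E$ to endowments is proper and onto.

A *box* is a product of nondegenerate compact intervals. Its *faces* are relatively open and include its interior. An *interval of endowments* is a box $Q=[\omega^1,\omega^2]=\prod_iQ_i$ in $\mathbf R^{m(L+1)}_{++}$. The set
$$M:=\{(p,\omega)\in E:\omega\in Q\}$$
is nonempty and compact. Throughout, $d:=L+m$.

We write $H_*$ for singular homology, with integer coefficients unless stated otherwise, and $\simeq$ for homotopy equivalence. Cohomology is Čech cohomology, and $\mathbf Z_q:=\mathbf Z/q\mathbf Z$. We use four standard facts; see Spanier (1966) for the first three and Coste (2000) for the last.

* **(T1)** A continuous surjection between compact metric spaces with contractible fibers induces an isomorphism in cohomology (Vietoris–Begle).
* **(T2)** The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomologies. For compact $B\subseteq\mathbf R^d$, Alexander duality gives $H^k(B;\mathbf Z)\cong\tilde H_{d-k-1}(\mathbf R^d\setminus B)$.
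* **(T3)** The Steenrod squares $Sq^j:H^k(\cdot;\mathbf Z_2)\to H^{k+j}(\cdot;\mathbf Z_2)$ are natural and commute with coboundary maps. On a class $x$ of degree $k$, $Sq^kx=x^2$, and $Sq^jx=0$ for $j>k$. They also act on compactly supported cohomology $H_c^*$, through one-point compactification.
* **(T4)** Compact semialgebraic pairs can be triangulated. A continuous semialgebraic function $G$ on a compact set is piecewise linear in a suitable triangulation. Hence $\{G\ge-\rho\}$ deformation retracts to $\{G\ge0\}$ for small $\rho>0$.

## 3 Reach

A compact set has *positive reach* if all points sufficiently close to it have a unique nearest point in it (Federer, 1959). Such a set is a neighborhood retract. Its homology is therefore finitely generated, and its Čech and singular cohomologies agree.

An equilibrium is *critical* if $\det D_pZ=0$. Shannon (2024) calls $Q$ *regular* if no critical equilibrium lies over $\partial Q$, and *totally regular* if none lies over $Q$. Theorem 2 of that paper establishes positive reach for regular intervals. We need a weaker condition.

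**Definition 1.** The interval $Q$ is *transverse* if the projection from $E$ to endowments is transverse to every face of $Q$. Let $\mathcal M(L,m)$ be the collection of sets $M$ generated by smooth economies and transverse intervals.

**Theorem 1.** *Fix a smooth economy.*

*(i) Almost every interval is transverse. If $Q$ is transverse, then $M$ has positive reach.*

*(ii) Every regular interval is totally regular. For such an interval, $M$ is homeomorphic to a finite disjoint union of copies of $Q$.*

*Proof.* (i) A face fixes the values of some set $S$ of endowment coordinates. Transversality to it holds whenever these values form a regular value of $\omega_S:E\to\mathbf R^S$. Sard's theorem and Fubini's theorem give the first claim.

If $Q$ is transverse, then at each point of $M$ the gradients of $Z_1,\dots,Z_L$ and of the binding endowment constraints are linearly independent. A compact set defined by smooth equations and inequalities with this property has positive reach (Federer, 1959, Theorem 4.12).

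(ii) Let $Q$ be regular, and write $\mu_i:=D_wf_i$. Given an equilibrium, add $v_i\in\mathbf R^L$ to $\hat\omega_i$, with $\sum_iv_i=0$, and adjust numeraire holdings to keep wealths fixed. The result is an equilibrium, and $D_pZ$ changes by $\sum_i\mu_iv_i^{\top}$. Balasko (2012) studies the resulting algebraic structure of critical equilibria in a fiber.

If $L\ge2$, take $v_1=-v_2$ and all other $v_i=0$. The change has rank at most one, so the determinant is affine in $v_1\in\mathbf R^L$. If $L=1$ and $m\ge3$, the determinant is affine on the whole $(m-1)$-dimensional space of transfers. In either case, each critical equilibrium over $Q$ lies on a line along which the determinant vanishes. That line reaches $\partial Q$, so there is no such equilibrium.

If $L=1$ and $m=2$, then $(p,w_1,w_2,z_1)$ are coordinates on $E$. The Slutsky equation gives $D_pZ=S-(\mu_1-\mu_2)z_1$, where $S<0$ and $\mu_1,\mu_2$ depend only on $(p,w)$. Critical equilibria thus form a graph over an open subset of $(p,w)$-space. Those over $Q$ form a compact set lying over the interior of $Q$. Their projection to $\mathbf R^3$ is then both compact and open, and so is empty.

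Thus $M\to Q$ is a finite covering. It is trivial because $Q$ is convex. $\square$

Higher homology can therefore appear only when critical equilibria reach the boundary of the interval. Part (i) shows that estimation generically remains possible in that case.

## 4 Topological Rationalizability

The first result lists the possible homology groups.

**Theorem 2.** *Let $L\ge1$, $m\ge2$ and $d=L+m$. Let $A_0,A_1,\dots$ be finitely generated abelian groups. There exists $M\in\mathcal M(L,m)$ with $H_k(M)\cong A_k$ for all $k$ if and only if*

*(i) $A_0$ is free and nonzero,*

*(ii) $A_k=0$ for all $k\ge d$, and*

*(iii) $A_{d-1}$ and $A_{d-2}$ are free.*

For example, with two goods and two consumers, $M$ can have any numbers of components, loops and two-dimensional cavities. It has no torsion and no homology in degree three or higher.

The construction passes through the following sets.

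**Definition 2.** A nonempty set $W$ is *separable of type $(L,m)$* if
$$W=\{(y,s)\in X:G(y,s)\ge0\},\qquad G(y,s)=\sum_{i=1}^mg_i(y,s_i).$$
Here $X\subseteq\mathbf R^L\times\mathbf R^m$ is a box, and each $g_i$ is continuous and is polynomial on each cell of a finite rectangular grid.

**Lemma 1.** *If $m\ge2$, every separable set of type $(L,m)$ is homotopy equivalent to some $M\in\mathcal M(L,m)$.*

The proof starts from consumers whose utilities are linear in different goods, as in Shapley and Shubik (1977) and Bergstrom, Shimomura, and Yamato (2009). Parameters are chosen so that one market clears identically. After a small perturbation of preferences, the endowment needed to clear this market is a sum of prescribed terms, one for each consumer. The lower bound on that endowment then cuts out $W$.

**Lemma 2.** *Every sequence satisfying (i)–(iii) is the homology of a separable set of type $(1,d-1)$.*

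*Proof of Theorem 2.* For necessity, map $(p,\omega)\in M$ to $(p,\bar p\cdot\omega_1,\dots,\bar p\cdot\omega_m)\in\mathbf R^d$. Demands are constant on each fiber of this map. Market clearing is then linear in $\omega$, so the fibers are convex. By (T1), $M$ has the cohomology of a compact subset of $\mathbf R^d$. By (T2), $H^k(M;\mathbf Z)=0$ for $k\ge d$ and $H^{d-1}(M;\mathbf Z)$ is free. By the universal coefficient theorem, $H_k(M)$ has the rank of $H^k(M;\mathbf Z)$ and the torsion of $H^{k+1}(M;\mathbf Z)$. This gives (ii) and (iii), and (i) holds because $M\ne\emptyset$.

For sufficiency, a separable set of type $(1,d-1)$ also has type $(L,m)$: move $L-1$ of the $s$ variables into $y$, and absorb their summands in one of the others. Now apply Lemmas 2 and 1. $\square$

The second result is independent of $m$, and does not require transversality.

**Theorem 3.** *For every smooth economy with $L+1$ goods and every interval of endowments,*
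$$Sq^j=0\ \text{ on }H^*(M;\mathbf Z_2)\qquad\text{for all }j\ge2L.$$
*In particular, $x^2=0$ for every $x\in H^k(M;\mathbf Z_2)$ with $k\ge2L$.*

The proof replaces the $L$ market clearing equations by one inequality involving a multiplier in the sphere $S^{L-1}$. This device is familiar from the topology of quadratic maps (Agrachev and Lerario, 2012). The summands then share $2L-1$ variables, and the following lemma applies.

**Lemma 3.** *Let $T$ be a compact triangulable space, and let $c_1,\dots,c_m:T\times[0,1]\to\mathbf R$ be bounded and lower semicontinuous. Set*
$$W:=\Big\{(y,s)\in T\times[0,1]^m:\sum_ic_i(y,s_i)\le0\Big\}.$$
*Then $Sq^j=0$ on $H^*(W;\mathbf Z_2)$ for all $j>\dim T$.*

*Proof of Theorem 3.* Coefficients are in $\mathbf Z_2$. Choose a box $P\subseteq\mathbf R^L_{++}$ with $M\subseteq X:=P\times Q$, and set
$$V:=\{(x,\xi)\in X\times\mathbf R^L:\xi\cdot Z(x)\le0\},\qquad N:=\{(x,\xi)\in V:\|\xi\|=1\}.$$
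Let $V_0:=\{(x,\xi)\in V:x\notin M,\ \xi\cdot Z(x)=0\}$. The map $(x,\xi,r)\mapsto(x,\xi-rZ(x))$ identifies $V_0\times[0,\infty)$ with $V\setminus(M\times\mathbf R^L)$. This open subset of $V$ therefore has $H_c^*=0$. Also, $V\setminus(X\times\{0\})$ is homeomorphic to $N\times\mathbf R$, and $X$ is contractible. For $k\ge1$, the two long exact sequences give
$$H^k(M)\cong H_c^{k+L}(M\times\mathbf R^L)\cong H_c^{k+L}(V)\cong H_c^{k+L}(N\times\mathbf R)\cong H^{k+L-1}(N).$$
These isomorphisms commute with Steenrod squares. The claim is automatic in degree $0$, so it suffices to prove it for $N$.

Let $T:=P\times S^{L-1}$, and define normalized wealth by
$$s_i(p,\omega_i):=\frac{\bar p\cdot(\omega_i-\omega_i^1)}{\bar p\cdot(\omega_i^2-\omega_i^1)}\in[0,1].$$
Set
$$c_i((p,\xi),s):=\min\{\xi\cdot z_i(p,\omega_i):\omega_i\in Q_i,\ s_i(p,\omega_i)=s\}.$$
By compactness, $c_i$ is bounded and lower semicontinuous. The map $(p,\omega,\xi)\mapsto((p,\xi),s_1,\dots,s_m)$ sends $N$ onto the set $W$ of Lemma 3. Its fibers are convex, since $\xi\cdot Z$ is affine in $\omega$ when prices and wealths are fixed. As $\dim T=2L-1$, the result follows from (T1) and Lemma 3. $\square$

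Together, Lemma 1 and Theorem 3 separate the roles of goods and consumers.

**Theorem 4.** *(i) Every nonempty compact polyhedron or closed smooth submanifold in $\mathbf R^{L+1}$ is homotopy equivalent to an element of $\mathcal M(L,2)$.*

*(ii) If $2k\le L+1$, then $\mathbf{RP}^k$ is homotopy equivalent to an element of $\mathcal M(L,2)$. If $k\ge4L$, it is not homotopy equivalent to an element of $\mathcal M(L,m)$ for any $m$, although its homology groups occur whenever $m\ge k+2$.*

*Proof.* (i) Such a set is a deformation retract of a compact smooth domain $\{f\ge0\}$, with $0$ a regular value of $f$. Use a tubular neighborhood, or a smooth regular neighborhood (Hirsch, 1962). On a large box, approximate $f$ in $C^1$ by a polynomial $g$. Then $\{g\ge0\}$ is homeomorphic to $\{f\ge0\}$, by Lemma 4 in the appendix applied along the segment from $f$ to $g$. Apply Lemma 1 with $g_1(y,s_1)=g(y,s_1)$ and $g_2=0$.

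(ii) Whitney's theorem embeds $\mathbf{RP}^k$ in $\mathbf R^{2k}$, which gives the first claim. The mod 2 cohomology ring of $\mathbf{RP}^k$ is $\mathbf Z_2[x]/(x^{k+1})$, with $\deg x=1$. If $k\ge4L$, then $x^{2L}$ has nonzero square, which Theorem 3 excludes. The last claim follows from Theorem 2. $\square$

**Remark:** The threshold $2L$ in Theorem 3 is exact for $L=1$. Indeed, Theorem 2 allows $H_1(M)=\mathbf Z_2$ when $m\ge3$, and then $Sq^1\ne0$. In general the threshold has the right order, since $\mathbf{RP}^{2j}$ shows that $Sq^j$ can be nonzero when $4j\le L+1$. The exact threshold for $L\ge2$, and the full list of homotopy types, are not determined here.

**Remark:** Given compactness of $M$, the cohomological restrictions above use only that each demand is a continuous function of prices and own wealth. Theorem 2 shows that utility maximization places no further restriction on homology groups.

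## 5 Applications

Let $\mathcal N_s(M)$ be the open $s$-neighborhood of $M$. Following Shannon (2024), a sample is *iid rationalizable for $M$* if it is drawn iid from a distribution $\mu$ with the following properties, for some $0<s<\frac1{12}\mathrm{reach}(M)$ and $r>0$:

* $\mu(B_{s/2}(x))>0$ for all $x\in M$;
* $\inf_{x\in\mathcal N_s(M)}\mu(B_r(x))>\sup_{x\notin\mathcal N_{2s}(M)}\mu(B_r(x))$.

Adapting Niyogi, Smale, and Weinberger (2011), Shannon constructs an estimator $\hat M_n$ by discarding observations with too few neighbors and taking a union of balls around the rest. The proof of Theorem 4 in that paper shows that $\hat M_n$ deformation retracts to $M$ with probability tending to one. The tuning constants depend on $\mu$ and on the reach, and are taken as given here.

**Theorem 5.** *(i) Let $M\in\mathcal M(L,m)$, and let the sample be iid rationalizable for $M$. With probability tending to one, $H_*(\hat M_n)$ satisfies conditions (i)–(iii) of Theorem 2, and $Sq^j=0$ on $\hat M_n$ for all $j\ge2L$.*

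*(ii) Let $(A_k)$ be finitely generated abelian groups satisfying those conditions. There exist $M\in\mathcal M(L,m)$ and an iid rationalizable sample for which $H_*(\hat M_n)\cong A_*$ with probability tending to one.*

*Proof.* For (i), $M$ has positive reach by Theorem 1. A deformation retraction preserves homology and Steenrod squares, so Theorems 2 and 3 apply. For (ii), take $M$ from Theorem 2, let $\mu$ be uniform on $\mathcal N_s(M)$, and set $r=s$. The infimum above is then positive and the supremum is zero. $\square$

Consider tests that reject when $H_*(\hat M_n)$ lies in a fixed set of sequences. Among those whose false rejection probability vanishes for every model and every iid rationalizable sample, the largest rejection region is exactly the failure of conditions (i)–(iii). The same estimator supports a strictly stronger test, since by Theorem 4 its cohomology ring can reject shapes whose homology groups are admissible.

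## 6 Appendix

### 6.1 Preliminaries

The first lemma is Ehresmann's fibration theorem for sets with corners.

**Lemma 4.** *Let $\Phi_\lambda:\Omega\to\mathbf R^q$ be a smooth family of maps on an open Euclidean set, and let $B\subseteq\mathbf R^q$ be a box. Suppose $\Phi_{\lambda_0}$ is transverse to all faces of $B$, and the sets $\Phi_\lambda^{-1}(B)$ lie in a common compact subset of $\Omega$ for $\lambda$ near $\lambda_0$. Then transversality persists on a small box $\Lambda$ around $\lambda_0$, and $\{(x,\lambda):\lambda\in\Lambda,\ \Phi_\lambda(x)\in B\}$ is homeomorphic over $\Lambda$ to $\Phi_{\lambda_0}^{-1}(B)\times\Lambda$.*

*Proof.* Transversality means that the binding components of $\Phi$ have independent gradients in $x$. This persists by compactness. Near any point of the set, each coordinate direction in $\Lambda$ therefore lifts to a vector field that annihilates the components binding at that point. Take neighborhoods in which no other component binds, and patch the lifts with a partition of unity. The resulting flows preserve the set. Following them in a fixed order gives the homeomorphism. $\square$

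For a separable set, write $t:=y_1$ and $X=[t_0,t_1]\times C$, and denote points of $C$ by $w$.

**Lemma 5.** *Every separable set is homotopy equivalent to one of the same type in which $g_i\equiv1/m$ at $t=t_0$ and $t=t_1$, for all $i$.*

*Proof.* Discard all $t$ before the first value $t'$ at which the slice of $W$ is nonempty, and choose $w_0$ in that slice. Extend $G$ to $[t'-2,t']$ by interpolating linearly in $t$ between the functions
$$1,\qquad-\|w-w_0\|^2,\qquad G(t',w)$$
at $t'-2$, $t'-1$ and $t'$. This can be done summand by summand.

The part of the new set over $[t'-1,t']$ deformation retracts to the slice at $t'$ by increasing $t$. The part over $[t'-2,t'-1]$ deformation retracts to $\{t'-2\}\times C$, so it is contractible. It meets the rest only at $(t'-1,w_0)$. By (T4), the homotopy type is unchanged. Treat the other end in the same way. $\square$

### 6.2 Proof of Lemma 1

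*Step 1: A smooth description of $W$.* Apply Lemma 5, and choose $b>\max G$. On the left, attach a slab on which $G$ falls linearly from $b+1$ to $1$. On the right, attach one on which it falls linearly from $1$ to $-1$. By (T4), $\{-\rho\le G\le b\}\simeq W$ for small $\rho>0$.

Precompose each coordinate with a $C^\infty$ function that fixes the grid points, is flat at them, has positive derivative between consecutive ones, and is constant beyond the extreme ones. Each $g_i$ becomes $C^\infty$, and the set changes by a homeomorphism. A critical value of the new $G$ on $\mathbf R\times F$, for a face $F$ of $C$, is a critical value of one of finitely many polynomials restricted to open grid cells. There are finitely many such values, and we choose $-\rho$ to avoid them. The value $b$ is regular by construction.

After affine changes of variables and values, $C=[1,2]^{d-1}$ and $G=\sum_ig_i(y,s_i)$ is smooth, with the following properties:

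* $G>2$ on $\{\frac13\}\times C$, and $G<1$ on $\{2\}\times C$;
* $1$ and $2$ are regular values of $G$ on $(\frac13,2)\times F$ for every face $F$ of $C$;
* $W':=\{(t,w)\in[\frac13,2]\times C:1\le G\le2\}\simeq W$.

*Step 2: Auxiliary preferences.* Let $\alpha_1:=\frac12$ and $\alpha_j:=\frac1{2L}$ for $j=0,2,\dots,L$. Set $c(p):=\prod_{j\ge1}p_j^{\alpha_j}$. For $i<m$, let $\kappa_i:=0$ and $\lambda_i:=\frac1{m-1}$. Let $\kappa_m:=1$ and $\lambda_m:=1$. For smooth compactly supported functions $h_i$ on $\mathbf R^L_{++}\times\mathbf R$, to be chosen in Step 4, define
$$e_i(p,u):=p_{\kappa_i}u+\lambda_ic(p)+\varepsilon h_i(p,u),\qquad x_i(p,u):=(e_i-p\cdot D_pe_i,\ D_pe_i).$$
When $\varepsilon=0$, $x_{ij}=\lambda_i\alpha_jc/p_j$ for $j\ne\kappa_i$, and $u$ is added to this expression for $j=\kappa_i$. Thus $x_i$ is a diffeomorphism onto $X_i:=\{x:x_j>0\text{ for all }j\ne\kappa_i\}$. The $u$-component of its inverse is
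$$U_i^0(x)=x_{\kappa_i}-k_i\prod_{j\ne\kappa_i}x_j^{-\alpha_j/\alpha_{\kappa_i}}$$
for a constant $k_i>0$. The product has positive definite Hessian in its $L$ variables. Hence $DU_i^0\gg0$, and $D^2U_i^0$ is negative definite on $\ker DU_i^0$.

For small $\varepsilon$, $x_i$ remains a diffeomorphism onto $X_i$, since the perturbation is $C^1$ small and compactly supported. Define $U_i^\varepsilon(x_i(p,u)):=u$. This function equals $U_i^0$ off a fixed compact set and converges to it in $C^2$. It therefore inherits both derivative conditions.

Since $\bar p\cdot D_px_i=0$ and $D_px_i$ has rank $L$, the gradient of $U_i^\varepsilon$ at $x_i(p,u)$ is proportional to $\bar p$. Also $\bar p\cdot x_i=e_i$. A bundle in $X_i$ is therefore optimal at prices $p$ and a given wealth exactly when it equals $x_i(p,u)$, with $e_i(p,u)$ equal to that wealth.

*Step 3: Equilibria.* Write $\partial_j:=\partial/\partial p_j$. Equilibria of the auxiliary economy correspond to solutions of
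$$e_i(p,u_i)=\bar p\cdot\omega_i\quad(1\le i\le m),\qquad\sum_i\partial_je_i(p,u_i)=\sum_i\omega_{ij}\quad(1\le j\le L).$$
Call the $d$ coordinates $\omega_{1j}$ $(j\ge1)$, $\omega_{i0}$ $(i<m)$ and $\omega_{m1}$ *basic*. Write each other coordinate as $\omega_{ij}=\varepsilon\eta_{ij}$. The equations determine the basic coordinates in turn:
$$\begin{aligned}
\omega_{m1}&=\Big(e_m-\varepsilon\sum_{j\ne1}p_j\eta_{mj}\Big)\Big/p_1,&\qquad\omega_{i0}&=e_i-\varepsilon\sum_{j\ge1}p_j\eta_{ij}\quad(1<i<m),\\
\omega_{1j}&=\sum_i\partial_je_i-\sum_{i>1}\omega_{ij}\quad(j\ge1),&\omega_{10}&=e_1-\sum_{j\ge1}p_j\omega_{1j}.
\end{aligned}\tag{1}$$
Because $\sum_i\lambda_i=2$ and $2\partial_1c=c/p_1$, the terms of $\omega_{11}$ not involving $\varepsilon$ cancel. This leaves
$$\frac{\omega_{11}}\varepsilon=\Gamma+\sum_{j\ne1}\frac{p_j}{p_1}\eta_{mj}-\sum_{1<i<m}\eta_{i1},\qquad\Gamma:=\sum_{i<m}\partial_1h_i+p_1\partial_1\Big(\frac{h_m}{p_1}\Big).\tag{2}$$
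Let $\Phi_{\varepsilon,\eta}(p,u)\in\mathbf R^d$ consist of the expression (2) for $\omega_{11}/\varepsilon$, followed by the other basic coordinates. It is smooth in all arguments, including at $\varepsilon=0$.

Introduce coordinates $(y,s)$ by $y_1=t:=p_1$, $y_j:=c/(Lp_j)$ for $j\ge2$, and
$$s_1:=u_1+\lambda_1c-\sum_{j\ge2}p_jy_j,\qquad s_i:=u_i+\lambda_ic\quad(1<i<m),\qquad s_m:=u_m+\frac c{p_1}.$$
The map $p\mapsto y$ is affine and invertible in logarithms, so it is a diffeomorphism of $\mathbf R^L_{++}$. For each $i$, $(p,u_i)\mapsto(y,s_i)$ is then a diffeomorphism as well.

Let $\eta^*_{m0}:=1$, and let all other entries of $\eta^*$ be zero. By (1) and (2),
$$\Phi_{0,\eta^*}=\Big(\frac1t+\Gamma,\ y_2,\dots,y_L,\ s_1,\dots,s_m\Big).$$

*Step 4: Choice of the perturbations.* Let $\chi(t)\in[0,1]$ be a smooth cutoff equal to $1$ on $[\frac13,2]$. Take its support small enough that, over $C$, $G>2$ on the part to the left of $\frac13$ and $G<1$ on the part to the right of $2$. Define $\gamma_i$ by multiplying $\chi(t)\big(g_i-\frac1{mt}\big)$ by a cutoff in $(y_2,\dots,y_L,s_i)$ that equals $1$ near $[1,2]^L$ and has compact support in $\mathbf R^L_{++}$.

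Regard $\gamma_i$ as a compactly supported function of $(p,u_i)$. Holding the other arguments fixed, set
$$J_i:=\int_0^{p_1}\gamma_i\,dp_1'\quad(i<m),\qquad J_m:=\int_0^{p_1}\gamma_m\,\frac{dp_1'}{p_1'}.$$
These functions are bounded. Choose $t_*\ge4$ beyond the support of $\chi$. Let $\psi(t)$ be smooth, equal to $1$ for $t\le t_*$ and to $0$ for large $t$. By making it vary slowly in $\log t$, we can make $|t\psi'(t)|$ uniformly as small as we wish.

Set $h_i:=\psi J_i$ for $i<m$ and $h_m:=t\psi J_m$. These have compact support, and
$$\Gamma=\sum_i\gamma_i+\psi'(t)\Big(\sum_{i<m}J_i+tJ_m\Big).$$
The last term vanishes for $t\le t_*$, and we make it smaller than $\frac14$ in absolute value everywhere. Over $C$, the function $\frac1t+\Gamma$ then equals $G$ for $t\in[\frac13,2]$, exceeds $2$ for smaller $t$, and is below $1$ for larger $t$. Hence $\Phi_{0,\eta^*}$ is transverse to the faces of $B:=[1,2]^d$, and $\Phi_{0,\eta^*}^{-1}(B)=W'$.

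*Step 5: The interval.* We verify the compactness hypothesis of Lemma 4. Suppose $\Phi_{\varepsilon,\eta}(p,u)\in B$, with $(\varepsilon,\eta)$ near $(0,\eta^*)$.

For $j\ge2$, (1) gives $\omega_{1j}=y_j+O(\varepsilon)$ uniformly, so $y_j\in[\frac12,3]$. The definitions of $c$ and $y_j$ then place $p_j$ between fixed positive multiples of $t^{L/(L+1)}$. Also, $\Gamma=0$ for $t$ outside a compact interval. The expression (2) for $\omega_{11}/\varepsilon$ therefore exceeds $2$ for small $t$ and is below $1$ for large $t$, uniformly in the parameters. So $p$ lies in a fixed compact subset of $\mathbf R^L_{++}$. The budget equations now bound $u$.

Apply Lemma 4 at $(0,\eta^*)$. Within the resulting parameter box, fix a small $\varepsilon>0$ and a box $R$ of strictly positive vectors $\eta$. Define $Q$ by requiring that $\omega_{11}\in[\varepsilon,2\varepsilon]$, that the other basic coordinates lie in $[1,2]$, and that the remaining coordinates lie in $\varepsilon R$.

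The equilibria over $Q$ form a set homeomorphic to $W'\times R\simeq W$. Each $\Phi_{\varepsilon,\eta}$ is transverse to the faces of $B$, so $(p,u,\eta)\mapsto(\Phi_{\varepsilon,\eta}(p,u),\eta)$ is transverse to the faces of $B\times R$. Thus $Q$ is transverse.

*Step 6: A smooth economy.* The auxiliary economy permits negative consumption of good $\kappa_i$. To remove this, let $\phi:\mathbf R_{++}\to\mathbf R$ be smooth and concave, with $\phi(x)=x$ for $x\ge1$ and $\phi(0+)=-\infty$. Let $\mathbf 1_j$ be the $j$th unit vector. For a large constant $K$, define on $\mathbf R^{L+1}_{++}$
$$U_i(x):=U_i^\varepsilon(x-K\mathbf 1_{\kappa_i})+\phi(x_{\kappa_i})-x_{\kappa_i}.$$
Where $x_{\kappa_i}\ge1$, this is a translate of $U_i^\varepsilon$. Where $x_{\kappa_i}\le2$, it equals
$$\phi(x_{\kappa_i})-K-k_i\prod_{j\ne\kappa_i}x_j^{-\alpha_j/\alpha_{\kappa_i}}.$$
It satisfies both derivative conditions in each region, and tends to $-\infty$ at every boundary point of the orthant. The economy is therefore smooth.

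Translate each $Q_i$ by $K\mathbf 1_{\kappa_i}$. Near the translated interval, the utility of the endowment is bounded below independently of $K$. Both $U_i$ and the translate of $U_i^\varepsilon$ are at most $2-K$ where $x_{\kappa_i}\le2$. For large $K$, no such bundle is chosen under either utility, so the two give the same demands at these endowments. The set $M$ is thus a translate of the set in Step 5, and the translated interval is transverse. $\square$

### 6.3 Proof of Lemma 2

All sets in this subsection have types of the form $(1,k)$. Adding an unused variable increases $k$ without changing the homotopy type.

*Step 1: Sums and spheres.* Given two separable sets of the same type, apply Lemma 5, rescale them to share the same $C$, and place them end to end in $t$. They meet in a copy of $C$. By Mayer–Vietoris, the reduced homology of the union is the direct sum of their reduced homologies.

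For $0\le k\le d-1$, the subset $\{t^2+s_1^2+\dots+s_k^2\ge1\}$ of $[-2,2]^d$ is separable and homotopy equivalent to $S^k$. A box has zero reduced homology. It remains to construct, for $q\ge2$ and $k\ge1$, a separable set of type $(1,k+2)$ whose only reduced homology is $\mathbf Z_q$ in degree $k$.

*Step 2: Adding a variable.* Let $G$ be a function on a box $X$ as in Definition 2, and let $\beta(t)\le\alpha(t)$ be piecewise linear. Take a constant $K$ with $K\ge\alpha$ and $G+K\ge0$. Define $G^+$ on $X\times[0,2]$ by interpolating linearly in the new variable $z$ between $G+\alpha$, $G+\beta$ and $G+K$ at $z=0,1,2$. This adds one summand, depending only on $(t,z)$.

The part of $\{G^+\ge0\}$ with $z\ge1$ deformation retracts to $X\times\{2\}$. The part with $z\le1$ deformation retracts to $\{G+\alpha\ge0\}\times\{0\}$. The two meet in $\{G+\beta\ge0\}\times\{1\}$. By excision,
$$\tilde H_*(\{G^+\ge0\})\cong H_*(\{G+\alpha\ge0\},\{G+\beta\ge0\}).\tag{3}$$
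This isomorphism is natural for the inclusions obtained by decreasing $G$, provided one $K$ serves for both functions.

With $\alpha=K$ and $\beta=0$, the operation shifts reduced homology up by one degree. It therefore suffices to treat $k=1$.

*Step 3: Torsion.* In the $(t,s)$-plane, let $\Sigma$ be the rectangular spiral with successive vertices
$$(-2,2),\ (2,2),\ (2,-2),\ (-6,-2),\ (-6,6),\ (6,6),\ (6,-6),\ \dots,$$
ending at $(4q-2,4q-2)$. It crosses the segment from $v_0:=(0,0)$ to $v_1:=(0,4q)$ exactly $q$ times, always from left to right.

On a large integer rectangle, define $\varphi$ at lattice points to be $3$ at the two ends of $\Sigma$, $1$ elsewhere on $\Sigma$, $-1$ at $v_0$ and $v_1$, and $0$ otherwise. Extend it bilinearly over each unit square. Consider the pairs
$$(Y,Y_0):=(\{\varphi\le2\},\{\varphi\le0\}),\qquad(Y',Y_0'):=(\{\varphi+4|t|\le1\},\{\varphi+4|t|\le-1\}).$$

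The set $\{\varphi>0\}$ is the open unit neighborhood of $\Sigma$ in the sup norm, and its closure is a disk. The set $\{\varphi>2\}$ consists of two small open disks inside it, around the ends of $\Sigma$. By excision, $H_*(Y,Y_0)$ is the homology of a disk with two holes relative to its outer boundary. This is $\mathbf Z$ in degree one and zero otherwise, and the isomorphism with $\mathbf Z$ is the intersection number with $\Sigma$.

Next, $Y_0'=\{v_0,v_1\}$. Since $|\partial_t\varphi|\le3$ and $\varphi(0,\cdot)\le1$, the set $Y'$ deformation retracts to the segment $\{t=0\}$ by moving $t$ to zero. Thus $H_*(Y',Y_0')$ is also $\mathbf Z$ in degree one and zero otherwise, generated by the segment $v_0v_1$. The inclusion $(Y',Y_0')\subseteq(Y,Y_0)$ induces multiplication by $\pm q$.

Apply Step 2 to $G=-\varphi$, with $\alpha=2$, $\beta=0$ and $K$ large. Set
$$P:=\{G^+\ge0\},\qquad P':=\{G^+-1-4|t|\ge0\}.$$
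By (3) and naturality, both sets have reduced homology $\mathbf Z$ in degree one only, and $P'\subseteq P$ induces multiplication by $\pm q$. Apply Step 2 again, now to $G^+$ with $\alpha=0$ and $\beta=-1-4|t|$. The result has type $(1,3)$. Its reduced homology is $H_*(P,P')$, which is $\mathbf Z_q$ in degree one and zero otherwise. $\square$

### 6.4 Proof of Lemma 3

Coefficients are in $\mathbf Z_2$. After reducing to a finite complex, we extend each class of degree $k$ to a larger complex that has no cohomology above degree $k+\dim T$.

*Step 1: Finite approximations.* Triangulate $T$, and take the $\nu$th barycentric subdivisions of $T$ and of $I:=[0,1]$. For a simplex $\tau$, let $\mathrm{St}\,\tau$ be the union of the closed simplices containing it. For a simplex $\tau$ of $T$ and a vertex or edge $e$ of $I$, set
$$c_i^\tau(e):=\inf\{c_i(y,s):y\in\mathrm{St}\,\tau,\ s\in\mathrm{St}\,e\}.$$
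This number weakly decreases on passing to faces. The cells $\tau\times e_1\times\dots\times e_m$ with $\sum_ic_i^\tau(e_i)\le0$ therefore form a subcomplex $W_\nu$.

As $\nu$ grows, the star of the smallest simplex containing a given point decreases to that point. By lower semicontinuity, the sets $W_\nu$ decrease to $W$. By (T2), it suffices to prove the lemma for each $W_\nu$.

*Step 2: Enlarging the complex.* Let $\Delta$ be the full simplex on the vertices of $I$, and regard $I$ as a path in $\Delta$. For a face $\sigma$ of $\Delta$, set
$$a_i^\tau(\sigma):=\max_{v\in\sigma}c_i^\tau(v),\qquad b_i^\tau(\sigma):=\max\{c_i^\tau(e):e\subseteq[\min\sigma,\max\sigma]\},$$
where $e$ ranges over vertices and edges of $I$. Then $a_i^\tau\le b_i^\tau$, with equality on vertices.

For $r\ge1$, let $K_r\subseteq T\times\Delta^m$ consist of the cells $\tau\times\sigma_1\times\dots\times\sigma_m$ such that
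$$\sum_{i\in S}b_i^\tau(\sigma_i)+\sum_{i\notin S}a_i^\tau(\sigma_i)\le0\qquad\text{for all }S\subseteq\{1,\dots,m\}\text{ with }|S|\le r.\tag{4}$$
Let $K_\infty$ be defined by $\sum_ib_i^\tau(\sigma_i)\le0$. These are subcomplexes, $K_\infty\subseteq K_r$, and $K_\infty\cap(T\times I^m)=W_\nu$.

View a point of $\Delta$ as a probability distribution on the vertices of $I$, and send it to the point of the path $I$ located at its mean. This is a retraction. The straight-line homotopy to it never enlarges the interval spanned by the support, so it never increases $b_i^\tau$. Applying it in every factor deformation retracts $K_\infty$ to $W_\nu$.

A cell of dimension at most $r$ has at most $r$ factors $\sigma_i$ that are not vertices. Hence $K_r$ and $K_\infty$ have the same $r$-skeleton, and restriction gives
$$H^k(K_r)\cong H^k(W_\nu)\qquad\text{for }k<r.\tag{5}$$

*Step 3: $H_k(K_r)=0$ for $k\ge r+\dim T$.* For each $\tau$ and $i$, linearly order the vertices of $I$ so that $c_i^\tau$ is nondecreasing. Label a cell by $(\tau,v_1,\dots,v_m)$, where $v_i$ is the last vertex of $\sigma_i$ in this order. List the simplices $\tau$ by nondecreasing dimension, and order labels lexicographically. A face of a cell never has a later label, so this filters the cellular chain complex. It suffices to show that the subquotient for each label has no homology above degree $\dim\tau+r-1$.

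Fix a label that occurs. Its cells have $\sigma_i=\{v_i\}\cup\rho_i$, where $\rho_i$ is a set of predecessors of $v_i$. Such a cell has dimension $\dim\tau+|\rho|$, where $\rho:=\bigsqcup_i\rho_i$. In the subquotient, the boundary deletes one element of $\rho$ at a time. The subquotient is thus, up to a shift in degree, the augmented chain complex of the simplicial complex $\Lambda$ of admissible sets $\rho$.

For a predecessor $u$ of $v_i$, set $\delta_i(u):=b_i^\tau(\{u,v_i\})-c_i^\tau(v_i)\ge0$. Then
$$a_i^\tau(\sigma_i)=c_i^\tau(v_i),\qquad b_i^\tau(\sigma_i)-a_i^\tau(\sigma_i)=\max_{u\in\rho_i}\delta_i(u),$$
where an empty maximum is zero. Condition (4) says that the $r$ largest of these $m$ maxima (all of them, if $r>m$) sum to at most $-\sum_ic_i^\tau(v_i)$.

Whenever $v_i$ has predecessors, choose one, $u_i$, that minimizes $\delta_i$. Adding $u_i$ to a nonempty $\rho_i$ leaves the maximum unchanged. The simplicial map that sends each predecessor of $v_i$ to $u_i$ is therefore contiguous to the identity. Hence $\Lambda$ deformation retracts to the subcomplex $\Lambda'$ whose faces use only the vertices $u_i$.

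If $\Lambda'$ has no vertices, only $\rho=\emptyset$ remains, and the claim holds. Otherwise, let $u_*$ be a $u_i$ with smallest $\delta_i(u_i)$. It is a vertex of $\Lambda'$. Adding it to a face with at least $r$ elements does not change the sum of the $r$ largest values. Every such face therefore lies in the star of $u_*$. This star is a cone, so its augmented chain complex is acyclic, and the quotient by it involves only faces with $|\rho|\le r-1$. (This use of a cone vertex is standard for shifted complexes; see Björner and Kalai, 1988.) The claim follows.

*Step 4: Conclusion.* Let $x\in H^k(W_\nu)$ and $j>\dim T$. Take $r=k+1$. By (5), $x$ extends to a class $\tilde x$ on $K_r$. Since $k+j\ge r+\dim T$, Step 3 gives $H^{k+j}(K_r)=0$. Thus $Sq^j\tilde x=0$, and by naturality $Sq^jx=0$. $\square$
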